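# Modified barrier methods with shifted multipliers: global convergence and complexity for convex nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modified barrier methods are smooth augmented Lagrangian methods, used in software for nonlinear semidefinite programming. We show that adding a vanishing multiple of the identity to the multiplier makes them globally convergent on convex problems with any constant penalty parameter. For continuously differentiable convex problems with a nonempty bounded feasible set, the shifted hyperbolic and logarithmic methods find an $\eta$-solution after $O(\eta^{-3})$ inexact subproblem solutions and generate Trace-AKKT subsequences. No constraint qualification is needed. The bound improves to $O(\eta^{-1}\log\eta^{-1})$ if a Lagrange multiplier exists, and to $O(\log\eta^{-1})$ under nondegeneracy, strict complementarity and second-order sufficiency. Under Slater's condition, a prescribed sequence of shifts gives a rate for the last iterate. For nonconvex problems and the hyperbolic barrier, we prove that if the primal sequence converges, then its limit is an AKKT point or a stationary point of the infeasibility.

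**Keywords** Nonlinear semidefinite programming · Modified barrier functions · Sequential optimality conditions · Complexity

**Mathematics Subject Classification** 90C22 · 90C25 · 90C30

## 1 Introduction

In nonlinear semidefinite programming (NLSDP), a function is minimized subject to a matrix inequality $G(x)\preceq0$. Two families of augmented Lagrangian methods are in common use. The first has a quadratic penalty, so every function evaluation requires a projection onto the semidefinite cone. The second applies a modified barrier [13] to $G(x)$. Its subproblems are as smooth as the data, and for the hyperbolic barrier they involve no eigenvalues. This family was adapted to matrix inequalities in [11,16] and underlies the code PENNON [10].

The first family is well understood. Andreani, Haeser and Viana [2] introduced the sequential optimality conditions AKKT and Trace-AKKT (TAKKT), and used them to prove global convergence without constraint qualifications; see [1] for a refinement. On convex problems the classical quadratic method is a dual proximal point method [15]. It therefore works with any constant penalty parameter, and it has a rate of order $1/k$ if a Lagrange multiplier exists [8].

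TAKKT removes eigenvalues from the stopping test. It is natural to ask whether the method that removes them from the iteration has similar guarantees. Its local theory [10,12,16] assumes nondegeneracy, strict complementarity, a second-order condition and a sufficiently strong penalty. The global result of [16] needs a constraint qualification, as noted in [2]. For scalar convex constraints, a constant parameter suffices under Slater's condition, with primal convergence proved for averages of the iterates [14]. For convex matrix constraints, the methods of [3] drive a parameter to its limit, and those of [7] use different Lagrangians, which are nonlinear in the multiplier. To our knowledge, no global complexity bound has been published for matrix modified barrier methods with a constant penalty parameter, nor a convergence theorem free of constraint qualifications. The constant case is relevant in practice, since PENNON normally freezes its parameter at a threshold [10, Sect. 2.7].

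We obtain both results after one change: each subproblem uses $\Omega+\sigma I$ in place of the multiplier $\Omega$, and $\sigma$ is halved whenever a test of TAKKT type is passed. For convex problems with a nonempty bounded feasible set, and for every fixed penalty parameter, the number of subproblems needed to reach accuracy $\eta$ is

- $O(\eta^{-3})$, with no further assumption;
- $O(\eta^{-1}\log\eta^{-1})$, if a Lagrange multiplier exists;
- $O(\log\eta^{-1})$, under nondegeneracy, strict complementarity and second-order sufficiency.

The algorithm is the same in all three cases. The main tool is a trace inequality showing that the shifted update increases a concave potential in proportion to the constraint violation, even when the matrices do not commute.

Several ingredients have precedents. Adding uniform mass to multiplicative weights is familiar from online learning [9]. Our potential comes from reading the iteration as an alternating maximization, in the spirit of [6], with a divergence defined by a variational formula of the kind studied in [4]. The shift plays a role similar to that of diffusion in mean-field Langevin dynamics, and Lemma 4 is analogous to the entropy estimates of [5].

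Section 2 fixes the notation, and Sect. 3 proves the trace inequality. Section 4 presents the algorithm and the main theorem. Section 5 gives rates for the whole sequence. Section 6 treats nonconvex problems, assuming that the primal iterates converge. Section 7 concludes.

## 2 Preliminaries

We study the problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ f(x),\quad\text{subject to}\quad G(x)\preceq0,\tag{NLSDP}$$

with $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S^m$ of class $C^1$. The space $\mathbb S^m$ of symmetric matrices carries the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and the Frobenius norm. Scalar functions act on symmetric matrices through their eigenvalues, and $[A]_+$ is the positive part of $A$. The Lagrangian is $L(x,\Omega):=f(x)+\langle\Omega,G(x)\rangle$, so that $\nabla_xL(x,\Omega)=\nabla f(x)+DG(x)^*\Omega$.

A Lagrange multiplier at a feasible point $\bar x$ is a matrix $\Omega\succeq0$ with $\nabla_xL(\bar x,\Omega)=0$ and $\langle\Omega,G(\bar x)\rangle=0$. The problem is *convex* if $f$ and all functions $\langle\Omega,G(\cdot)\rangle$ with $\Omega\succeq0$ are convex.

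**Definition 1** ([2]) Let $\bar x$ be feasible, and consider sequences $x^k\to\bar x$ and $\Omega^k\succeq0$ with $\nabla_xL(x^k,\Omega^k)\to0$.

a) The point $\bar x$ is *TAKKT* if there are such sequences with $\langle\Omega^k,G(x^k)\rangle\to0$.

b) The point $\bar x$ is *AKKT* if there are such sequences together with orthonormal eigenbases of $\Omega^k$ converging to an eigenbasis of $G(\bar x)$, with the following property. For large $k$, each basis vector whose limit belongs to a negative eigenvalue of $G(\bar x)$ lies in the kernel of $\Omega^k$.

**Lemma 1** (Klein's inequality) *Let $U,W\in\mathbb S^m$, and let $a_l,b_l$ be finitely many real functions. If $\sum_la_l(w)b_l(u)\ge0$ for all eigenvalues $w$ of $W$ and $u$ of $U$, then $\sum_l\langle a_l(W),b_l(U)\rangle\ge0$.*

This classical fact follows by adding the scalar inequalities, weighted by the squared inner products of the corresponding eigenvectors.

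Throughout the paper, $\psi$ is a function of the form

$$\psi(t)=\int_{(0,1]}\frac{t}{1-st}\,d\mu(s),\qquad t<1,\tag{1}$$

where $\mu$ is a probability measure. We put $\kappa:=\psi''(0)=2\int s\,d\mu>0$ and require that

$$1/\psi'(t)\ge1-\kappa t\quad\text{for all }t<1.\tag{2}$$

Both conditions hold for the two usual barriers:

- the *hyperbolic* barrier $\psi(t)=t/(1-t)$, where $\mu$ is the unit mass at $1$ and $\kappa=2$;
- the *logarithmic* barrier $\psi(t)=-\log(1-t)$, where $\mu$ is Lebesgue measure and $\kappa=1$.

In general $\psi(0)=0$, $\psi'(0)=1$, $\psi'>0$ and $\psi''>0$. In particular, $\psi(t)\ge t$.

For $X\prec I$, let $T_s(X):=(I-sX)^{-1}$. Then

$$\psi(X)=\int s^{-1}\big(T_s(X)-I\big)\,d\mu,\qquad D\psi(X)V=\int T_s(X)\,V\,T_s(X)\,d\mu.\tag{3}$$

For $X,H\prec I$, the resolvent identity gives

$$\psi(X)-\psi(H)-D\psi(H)(X-H)=\int s\,T_s(H)(X-H)T_s(X)(X-H)T_s(H)\,d\mu\succeq0.\tag{4}$$

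Hence, for $V\succeq0$, the function $\langle V,\psi(\cdot)\rangle$ is convex and nondecreasing, with gradient $D\psi(\cdot)V\succeq0$.

For $\rho>0$, the modified barrier Lagrangian is

$$L_\rho(x,V):=f(x)+\rho^{-1}\langle V,\psi(\rho G(x))\rangle,\qquad\rho G(x)\prec I.$$

It satisfies $\nabla_xL_\rho(x,V)=\nabla_xL(x,\Omega)$ with $\Omega=D\psi(\rho G(x))V$. It is convex in $x$ if the problem is convex and $V\succeq0$. For the hyperbolic barrier it is the function used in [10], with $p=1/\rho$.

## 3 A trace inequality for the multiplier update

The standard update is $\Omega^k=D\psi(\rho G(x^k))\Omega^{k-1}$. For a scalar constraint $g$ and the hyperbolic barrier, it gives $\log\Omega^k-\log\Omega^0\ge2\rho\sum_{i\le k}g(x^i)$. Bounded multipliers thus force asymptotic feasibility on average. The matrix recursion does not have this property.

**Example 1** (Multipliers may vanish along infeasible matrices) Take the hyperbolic barrier, $\rho=1$, and

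$$A_1=\begin{bmatrix}1/2&10\\10&400\end{bmatrix},\quad A_2=\begin{bmatrix}1/2&-10\\-10&400\end{bmatrix},\quad A_3=\frac12\begin{bmatrix}1&0\\0&399/639600\end{bmatrix}.$$

The product $P=A_1A_2A_3$ has trace zero and $\det P>1$, so $P^2=-(\det P)I$. If the constraint values run cyclically through the matrices $I-A_i$, then six updates divide the multiplier by $(\det P)^2$. The multipliers tend to zero, although every average of the constraint values has $(1,1)$ entry $1/2$.

We now show that the shifted update admits a potential. By (2), $\psi'$ maps $(-\infty,0)$ onto $(0,1)$. For $u>0$, define $h(u)<0$ and $\beta(u)$ by

$$\psi'(h(u))=\frac u{1+u},\qquad\beta(u):=-\int_1^uh(t)\,dt.$$

Using (2), and $\psi''\le\kappa$ on $(-\infty,0]$, we find

$$0<-h(u)\le\frac1{\kappa u},\qquad h'(u)\ge\frac1{\kappa(1+u)^2}.\tag{5}$$

Thus $\beta$ is increasing and concave, $\beta(1)=0$, and $|\beta(u)|\le|\log u|/\kappa$. For the logarithmic barrier, $\operatorname{tr}\beta(U)=\log\det U$.

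**Lemma 2** *Let $U\succ0$ and $X\prec I$. Put $V:=U+I$, $U^+:=D\psi(X)V$, $H:=h(U)$ and*

$$\Gamma(U,X):=\langle V,\psi(X)-\psi(H)\rangle-\langle U,X-H\rangle.$$

*Then*

$$\operatorname{tr}[X]_+\le\Gamma(U,X)\le\langle X,U^+-U\rangle+\operatorname{tr}\beta(U^+)-\operatorname{tr}\beta(U),\tag{6}$$

$$\operatorname{tr}U^+\le\operatorname{tr}U+m+\kappa\langle U^+,X\rangle.\tag{7}$$

*Proof* By (3), $U^+\succ0$. The convex function $\phi:=\langle V,\psi(\cdot)\rangle$ has $\nabla\phi(X)=U^+$. Since $H$ commutes with $V$, it also has $\nabla\phi(H)=\psi'(H)V=U$. Therefore

$$X\text{ maximizes }\langle U^+,\cdot\rangle-\phi,\qquad H\text{ maximizes }\langle U,\cdot\rangle-\phi.\tag{8}$$

Compare $H$ with $X-[X]_+$ in (8). As $\psi(X)=\psi([X]_+)+\psi(X-[X]_+)$ and $\psi(t)\ge t$,

$$\Gamma(U,X)\ge\phi([X]_+)-\langle U,[X]_+\rangle\ge\langle V-U,[X]_+\rangle=\operatorname{tr}[X]_+.$$

Next, let $\chi(u):=\beta(u)+uh(u)-(1+u)\psi(h(u))$. The definitions of $h$ and $\beta$ give $\chi'(u)=-\psi(h(u))$, so $\chi$ is concave. With $H^+:=h(U^+)$, Lemma 1 yields

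$$\operatorname{tr}\chi(U)\le\operatorname{tr}\chi(U^+)-\langle\psi(H^+),U-U^+\rangle.$$

After expanding $\chi$, this reads

$$\operatorname{tr}\beta(U)+\langle U,H\rangle-\phi(H)\le\operatorname{tr}\beta(U^+)+\langle U^+,H^+\rangle-\phi(H^+).$$

By (8), the inequality remains true if $H^+$ is replaced by $X$. Rearranging gives the second part of (6).

Finally, take an orthonormal basis in which $X=\operatorname{diag}(\lambda_i)$. Then $U^+_{ii}=\psi'(\lambda_i)V_{ii}$, and (2) gives $\operatorname{tr}V\ge\sum_iU^+_{ii}(1-\kappa\lambda_i)$. This is (7). □

## 4 An algorithm with shifted multipliers that generates TAKKT sequences

The penalty parameter of the following algorithm never changes.

**Algorithm 1** Modified barrier algorithm with shifted multipliers

STEP 0 (Initialization): Choose $\rho>0$ and $\Omega^0\succeq\frac{\kappa\rho}{2m}I$. Set $\eta_1:=1$ and $k:=1$.

STEP 1 (Shift and subproblem): Let $\sigma_k:=\kappa\rho\eta_k/(2m)$ and $\bar\Omega^k:=\Omega^{k-1}+\sigma_kI$. Find $x^k$ with $\rho G(x^k)\prec I$ and

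$$\|\nabla_xL_\rho(x^k,\bar\Omega^k)\|\le\eta_k/k^2.$$

STEP 2 (Multiplier update): Set $\Omega^k:=D\psi(\rho G(x^k))\bar\Omega^k$.

STEP 3 (Accuracy update): Call iteration $k$ *successful* if

$$G(x^k)\preceq\eta_kI\quad\text{and}\quad\langle\Omega^k,G(x^k)\rangle\ge-\eta_k.$$

Set $\eta_{k+1}:=\eta_k/2$ in that case, and $\eta_{k+1}:=\eta_k$ otherwise. Increase $k$ by one and return to Step 1.

For the hyperbolic barrier, Step 2 is $\Omega^k=(I-\rho G(x^k))^{-1}\bar\Omega^k(I-\rho G(x^k))^{-1}$, and all steps can be carried out with factorizations of Cholesky type. We write $K$ for the set of successful iterations.

**Assumption 1** The problem is convex and has a solution, with optimal value $f^*$. The sequence $\{x^k\}$ is well defined and bounded.

For the two usual barriers, this assumption holds for every convex problem with a nonempty bounded feasible set. Indeed, all level sets of the convex function $\lambda_{\max}(G(\cdot))$ are then compact. Moreover, $L_\rho(\cdot,\bar\Omega^k)$ tends to $+\infty$ at the boundary of its domain, so it has a minimizer.

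Fix a compact set $B$, of diameter $R$, that contains the iterates and a solution. In the case just described we may take $B=\{x:\rho G(x)\preceq I\}$. Define

$$d(W):=\min_{x\in B}L(x,W),\qquad\mathcal E_k(W):=\rho\,d(W)+\sigma_k\operatorname{tr}\beta(W/\sigma_k),$$

and

$$v_k:=\operatorname{tr}[G(x^k)]_+,\quad c_k:=\langle\Omega^k,G(x^k)\rangle,\quad g_k:=f^*-d(\Omega^k)\ge0,\quad t_k:=\frac{\operatorname{tr}\Omega^k}{\kappa\rho}.$$

Finally, let $\Gamma_k:=\sigma_k\Gamma(\Omega^{k-1}/\sigma_k,\rho G(x^k))$. The next lemma does not depend on the rule in Step 3.

**Lemma 3** *For any problem, convex or not,*

$$t_k\le t_{k-1}+\eta_k/2+c_k.\tag{9}$$

*Under Assumption 1 we also have, for every $W\succeq0$,*

$$g_k+c_k\le f^*-f(x^k)+R\eta_k/k^2,\tag{10}$$

$$d(W)\le d(\Omega^k)+\langle G(x^k),W-\Omega^k\rangle+R\eta_k/k^2,\tag{11}$$

$$\rho\sigma_kv_k\le\Gamma_k\le\mathcal E_k(\Omega^k)-\mathcal E_k(\Omega^{k-1})+\rho R\eta_k/k^2.\tag{12}$$

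*Proof* Apply Lemma 2 with $U=\Omega^{k-1}/\sigma_k$ and $X=\rho G(x^k)$, so that $U^+=\Omega^k/\sigma_k$. Then (7) is (9).

Under Assumption 1, $L(\cdot,\Omega^k)$ is convex, and its gradient at $x^k$ has norm at most $\eta_k/k^2$. Hence $L(x^k,\Omega^k)\le d(\Omega^k)+R\eta_k/k^2$, which is (10). Combining this with $d(W)\le L(x^k,W)$ gives (11). Inequality (12) follows from (6) and from (11) with $W=\Omega^{k-1}$. □

The complexity depends on how much can be gained by violating the constraint. For $j\ge0$, let

$$M_j:=\sup\left\{\frac{f^*-f(x)}\delta\ :\ x\in B,\ \delta\ge2^{-j},\ G(x)\preceq\delta I\right\}.$$

We always have $0\le M_j\le2^j(f^*-\min_Bf)$. If a Lagrange multiplier $\Omega^*$ exists, then $L(\cdot,\Omega^*)\ge f^*$, and so $M_j\le\operatorname{tr}\Omega^*$.

**Theorem 1** *Let Assumption 1 hold. For each $j\ge0$ there is a successful iteration $N_j$ with $\eta_{N_j}=2^{-j}$. It satisfies*

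$$G(x^{N_j})\preceq2^{-j}I,\qquad f(x^{N_j})\le f^*+(1+R)2^{-j}.\tag{13}$$

*With $a_j:=m(1+M_j)/(\kappa\rho)$,*

$$N_j\le2^{j+1}\Big[t_0+2R+2(1+M_j)+a_j\Big(2g_0+8R+3j+2\sum_{i<j}M_i+\log(1+2a_j)\Big)\Big].\tag{14}$$

*In particular, for $\eta=2^{-j}$ we have $N_j=O(\eta^{-3})$. If a Lagrange multiplier exists, then $N_j=O(\eta^{-1}\log\eta^{-1})$.*

*Proof* Let $N$ be any index with $\eta_N\ge2^{-j}$. We show that $N$ is at most the right-hand side of (14). This proves that $N_j$ exists and obeys (14), and then (13) follows from Step 3 and (10).

(i) *The total violation.* Put $a:=m/(\kappa\rho)$, $\sigma_0:=\sigma_1$ and $b_k:=\operatorname{tr}\beta(\Omega^k/\sigma_k)$. Since $\beta$ is increasing and $\sigma_k\le\sigma_{k-1}$, we have $\operatorname{tr}\beta(\Omega^{k-1}/\sigma_k)\ge b_{k-1}$. Dividing (12) by $\rho\sigma_k$ therefore gives

$$v_k\le2a\left(\frac{g_{k-1}-g_k}{\eta_k}+\frac R{k^2}\right)+\frac{b_k-b_{k-1}}\rho.\tag{15}$$

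The successful iterations $k<N$ have $\eta_k=2^{-i}$ with distinct $i<j$. For each of them, (10) gives $g_k/\eta_k\le1+M_i+R/k^2$. Summation by parts yields

$$\sum_{k=1}^N\frac{g_{k-1}-g_k}{\eta_k}\le g_0+\sum_{k\in K,\,k<N}\frac{g_k}{\eta_k}\le g_0+j+\sum_{i<j}M_i+2R.$$

Step 0 ensures $b_0\ge0$. From $\kappa\beta(u)\le\log(1+u)$ and Jensen's inequality,

$$b_N/\rho\le a\log(1+2t_N/\eta_N)\le a\big(j+\log(1+2t_N)\big).$$

Adding the inequalities (15), we obtain

$$\sum_{k=1}^Nv_k\le a\Big(2g_0+8R+3j+2\sum_{i<j}M_i+\log(1+2t_N)\Big).\tag{16}$$

(ii) *The number of iterations.* By (9), $t_k-t_{k-1}+\eta_k/2\le\eta_k+c_k$. For $k\le N$ there are three cases.

- If $c_k<-\eta_k$, then $\eta_k+c_k<0$.
- If $k\in K$, then (10) gives $\eta_k+c_k\le(1+M_j)\eta_k+R/k^2$.
- Otherwise the first test of Step 3 fails, so $v_k>\eta_k$. Since $G(x^k)\preceq v_kI$, (10) gives $\eta_k+c_k\le(1+M_j)v_k+R/k^2$.

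As $\sum_{k\in K}\eta_k\le2$, it follows that

$$t_N+2^{-j-1}N\le t_0+2R+(1+M_j)\Big(2+\sum_{k=1}^Nv_k\Big).$$

Insert (16) here. The inequality $\log r\le r-1$ gives $a_j\log(1+2t_N)\le t_N+a_j\log(1+2a_j)$. The terms $t_N$ cancel, and the required bound follows. □

**Theorem 2** *Let Assumption 1 hold. Along $k\in K$ we have $f(x^k)\to f^*$, $\nabla_xL(x^k,\Omega^k)\to0$ and $\langle\Omega^k,G(x^k)\rangle\to0$. Every limit point of $\{x^k\}_{k\in K}$ is a solution, and the corresponding subsequence verifies TAKKT.*

*Proof* By (13), every such limit point is a solution. Boundedness then gives $f(x^k)\to f^*$ along $K$. For $k\in K$, Step 3 and (10) give $-\eta_k\le c_k\le f^*-f(x^k)+R\eta_k$, so $c_k\to0$. The gradients tend to zero by Step 1. □

**Example 2** (No Lagrange multiplier) Example 1 of [2] minimizes $2x$ subject to $\begin{bmatrix}0&x\\x&-1\end{bmatrix}\preceq0$. Its only feasible point is not a KKT point. Since $G(x)\preceq\delta I$ means $x^2\le\delta(1+\delta)$, we have $M_j=O(2^{j/2})$. Theorem 1 gives $O(\eta^{-2})$ iterations for every fixed $\rho$.

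**Example 3** (The factor $\eta^{-1}$ is needed) Let $m=n=1$, $\eta=2^{-j}$, $f(x)=x^2$ and $G\equiv-2\eta$. Fix $\Omega^0\ge1$ as in Step 0, and solve the subproblems exactly. Then $R=0$, all $M_i$ vanish, and $t_0$ and $g_0$ are bounded independently of $j$. Since $\psi'(t)\ge e^{2t}$ for $t\le0$, we have $\Omega^k\ge e^{-4\rho\eta k}$. Success at level $\eta$ requires $\Omega^k\le1/2$, so $N_j\ge(\log2)/(4\rho\eta)$. For problems with a multiplier, the dependence of (14) on $\eta$ is thus sharp up to the logarithm.

**Remark 1** Implementations often damp the multiplier update [10]. At unsuccessful iterations one may replace $\Omega^k$ by $(1-\omega_k)\Omega^{k-1}+\omega_k\Omega^k$, where $0<\omega\le\omega_k\le1$. The potential $\mathcal E_k$ is concave and the trace is linear. The proof of Theorem 1 therefore holds with $v_k$ in (15), and the estimates of part (ii), weighted by $\omega_k$. The bound (14) is multiplied by $1/\omega$.

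## 5 Rates for the whole sequence

Theorem 2 concerns the successful iterates. Under Slater's condition, a slowly decreasing shift controls every iterate, without a test and without averaging. We need a converse to (6): if one step gains little, then little remains to be gained.

**Lemma 4** *In the setting of Lemma 2, let $W\succ0$. Suppose that $X,H\succeq(1-\Lambda)I$ and $U,W\preceq(\Theta-1)I$, where $\Lambda,\Theta\ge1$. Then, with $\Gamma=\Gamma(U,X)$,*

$$\langle X,W-U^+\rangle+\operatorname{tr}\beta(W)-\operatorname{tr}\beta(U^+)\le\Theta\Lambda^3\Gamma,\tag{17}$$

$$\langle U^+,X\rangle\ge-m(\Lambda+1/\kappa)-\sqrt{2m\Theta\Lambda^3\Gamma/\kappa}.\tag{18}$$

*Proof* Let $Q:=\|V^{1/2}(X-H)\|^2$. The number $\Gamma$ is the inner product of $V$ with (4). We have $T_s(X),T_s(H)\succeq\Lambda^{-1}I$, and $T_s(H)$ commutes with $V$. Hence $\Gamma\ge\kappa Q/(2\Lambda^3)$.

For $u,w\in(0,\Theta-1]$, put $r=(1+w)/(1+u)$. From (5) and $r-1-\log r\ge(r-1)^2/(2\max\{1,r\})$,

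$$\beta(w)-\beta(u)+h(u)(w-u)\le-\frac{r-1-\log r}\kappa\le-\frac{(w-u)^2}{2\kappa\Theta(1+u)}.$$

By (6), the left-hand side of (17) does not decrease when $U^+$ is replaced by $U$. By Lemma 1, it is then at most

$$\langle X-H,W-U\rangle-\frac{\|V^{-1/2}(W-U)\|^2}{2\kappa\Theta}\le\frac{\kappa\Theta}2Q.$$

This proves (17). Since $t\psi'(t)\ge t$, we also have

$$\langle U^+,X\rangle\ge\langle V,X\rangle\ge\langle V,H\rangle-\sqrt{Q\operatorname{tr}V}.$$

Now (18) follows from $uh(u)\ge-1/\kappa$, $H\succeq-\Lambda I$ and $\operatorname{tr}V\le m\Theta$. □

**Theorem 3** *Replace Step 3 by the rule $\eta_k:=k^{-1/2}$. Suppose that Assumption 1 holds and that $G(\hat x)\prec0$ for some $\hat x$. Then*

$$\operatorname{tr}[G(x^k)]_++|\langle\Omega^k,G(x^k)\rangle|+|f(x^k)-f^*|=O(k^{-1/2}\log k).$$

*In particular, every limit point of $\{x^k\}$ is a solution.*

*Proof* We may assume that $\hat x\in B$. The letters $c$ and $C$ denote positive constants independent of the indices, which are taken large.

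(i) *The multipliers are bounded.* By (3) and the boundedness of $\{x^k\}$, we have $\Omega^k\succeq\sigma_k\psi'(\rho G(x^k))\succeq c\sigma_kI$. By (9) and (10), $\operatorname{tr}\Omega^k\le Ck$. By (5), the derivative of $\sigma\mapsto\sigma\beta(w/\sigma)$ is at most $(1+|\log(w/\sigma)|)/\kappa$ in absolute value. Consequently,

$$|\mathcal E_k(\Omega^l)-\mathcal E_{k-1}(\Omega^l)|\le Ck^{-3/2}\log k\qquad\text{for }k-1\le l\le2k.\tag{19}$$

Together with (12), this gives

$$\mathcal E_k(\Omega^k)\ge\mathcal E_{k-1}(\Omega^{k-1})+\Gamma_k-Ck^{-3/2}\log k.\tag{20}$$

Thus $\mathcal E_k(\Omega^k)$ is bounded below. So is $d(\Omega^k)$, because $\sigma_k\operatorname{tr}\beta(\Omega^k/\sigma_k)\to0$. Since $d(\Omega^k)\le f(\hat x)+\langle\Omega^k,G(\hat x)\rangle$, the sequence $\{\Omega^k\}$ is bounded.

(ii) *The last gain is small.* Fix $N$, and put $D_k:=\mathcal E_k(\Omega^N)-\mathcal E_k(\Omega^k)$ for $\lceil N/2\rceil\le k\le N$. Then $D_k\le C$ and $D_N=0$. For $k>\lceil N/2\rceil$, (19) and (20) give

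$$D_k\le D_{k-1}-\Gamma_k+CN^{-3/2}\log N.\tag{21}$$

By (i), Lemma 4 applies to iteration $k$ with $W=\Omega^N/\sigma_k$, a constant $\Lambda$, and $\Theta=C\sqrt N$. From (11) and (17), $D_k\le C\sqrt N\,\Gamma_k+CN^{-5/2}$. Therefore

$$(1+cN^{-1/2})D_k\le D_{k-1}+CN^{-3/2}\log N.$$

Iterating gives $D_{N-1}\le CN^{-1}\log N$. Then (21) with $k=N$ gives $\Gamma_N\le CN^{-1}\log N$.

(iii) *Conclusion.* By (12), $v_N\le CN^{-1/2}\log N$. By (18), $c_N\ge-C(\sigma_N+\sqrt{\Gamma_N})$. Slater's condition provides a Lagrange multiplier, so $f^*-f(x^N)\le Cv_N$. Finally, (10) gives $c_N\le f^*-f(x^N)+RN^{-5/2}$. These inequalities prove the result. □

We return to Algorithm 1 with its original Step 3, and show that the shift is compatible with linear convergence.

**Assumption 2** The functions $f$ and $G$ are $C^2$ near a solution $\bar x$ with Lagrange multiplier $\Omega^*$, and the following conditions hold.

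a) *Nondegeneracy:* if $Y\in\mathbb S^m$, $G(\bar x)Y=0$ and $DG(\bar x)^*Y=0$, then $Y=0$.

b) *Strict complementarity:* $\Omega^*-G(\bar x)\succ0$.

c) *Second-order sufficiency:* if $\xi\ne0$ and the quadratic form of $F:=DG(\bar x)\xi$ vanishes on $\ker G(\bar x)$, then
$$\xi^T\nabla^2_{xx}L(\bar x,\Omega^*)\xi-2\langle\Omega^*,FG(\bar x)^\dagger F\rangle>0,$$
where $\dagger$ denotes the pseudoinverse.

**Theorem 4** *Let Assumptions 1 and 2 hold. For every $\rho>0$ and every $\Omega^0$ allowed in Step 0, we have $N_j=O(j)$, and $(x^k,\Omega^k)\to(\bar x,\Omega^*)$ R-linearly.*

*Proof* (i) *Linearization.* Choose an orthonormal basis in which $G(\bar x)=\operatorname{diag}(\gamma_i)$ and $\Omega^*=\operatorname{diag}(\omega_i)$. Let $\alpha:=\{i:\gamma_i=0\}=\{i:\omega_i>0\}$ and $\tau_i(s):=(1-s\rho\gamma_i)^{-1}$.

The map $\Phi(x,V):=D\psi(\rho G(x))V$ satisfies $\Phi(\bar x,\Omega^*)=\Omega^*$. By (3), its derivative at this point sends $(\xi,Y)$ to the matrix $Z$ with

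$$Z_{il}=p_{il}Y_{il}+q_{il}F_{il},\qquad p_{il}=\int\tau_i\tau_l\,d\mu,\qquad q_{il}=\rho\int s(\tau_i\omega_l+\omega_i\tau_l)\,d\mu,\tag{22}$$

where $F=DG(\bar x)\xi$. Here $0<p_{il}\le1$, with $p_{il}=1$ exactly when $i,l\in\alpha$. Also $q_{il}\ge0$, with $q_{il}=0$ exactly when $i,l\notin\alpha$.

Let $Q:=\nabla^2_{xx}L(\bar x,\Omega^*)\succeq0$. The Hessian form of $L_\rho(\cdot,\Omega^*)$ at $\bar x$ is $\xi^TQ\xi+\sum q_{il}F_{il}^2$. If it vanishes, then $Q\xi=0$ and $\Omega^*F=0$, so $\xi=0$ by Assumption 2c).

The implicit function theorem now gives a $C^1$ solution $x(V,e)$ of $\nabla_xL_\rho(x,V)=e$ for $(V,e)$ near $(\Omega^*,0)$. For $V\succeq0$ it is the only solution, since $L_\rho(\cdot,V)$ is convex and has a positive definite Hessian there. In particular, $\bar x$ is the only solution of (NLSDP), as every solution minimizes $L_\rho(\cdot,\Omega^*)$. Put $P(V,e):=\Phi(x(V,e),V)$ and $J:=\partial_VP(\Omega^*,0)$.

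(ii) *The spectral radius of $J$ is less than one.* The matrix $Z=JY$ satisfies (22) for some $\xi$ with $Q\xi+DG(\bar x)^*Z=0$. Hence $\langle F,Z\rangle=-\xi^TQ\xi$. The subspace $\mathcal Y:=\{Y:Y_{il}=0\text{ for }i,l\notin\alpha\}$ is invariant under $J$, and the map induced on the quotient has eigenvalues $p_{il}<1$.

On $\mathcal Y$ use the norm $|Y|^2:=\sum_{q_{il}>0}Y_{il}^2/q_{il}$. Then

$$|Z|^2=\sum_{q_{il}>0}\frac{p_{il}Y_{il}Z_{il}}{q_{il}}-\xi^TQ\xi\le|Y||Z|.$$

If $|Z|=|Y|>0$, then equality forces $Y$ to be supported on $\alpha\times\alpha$, $Z=Y$ and $Q\xi=0$. Thus $DG(\bar x)^*Y=0$, contradicting nondegeneracy. So $J$ is a strict contraction on $\mathcal Y$.

Consequently there are a norm $\|\cdot\|_*$ and $q<1$ such that, for $V,V'$ near $\Omega^*$ and $e$ small,

$$\|P(V,e)-P(V',0)\|_*\le q\|V-V'\|_*+C\|e\|.\tag{23}$$

(iii) *The iterates enter this neighborhood.* By Theorem 2, $x^k\to\bar x$ along $K$. If $\{\Omega^k\}_{k\in K}$ were unbounded, a limit of normalized multipliers would violate nondegeneracy. Its limit points are Lagrange multipliers, and by nondegeneracy they all equal $\Omega^*$.

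Let $\mathcal N$ be the set of positive semidefinite matrices in a small closed $\|\cdot\|_*$-ball around $\Omega^*$. Since $\eta_k\to0$, (23) shows that $\Omega^k\in\mathcal N$ for all large $k$.

(iv) *Counting iterations.* For small $\sigma>0$, the map $U\mapsto P(U+\sigma I,0)$ is a contraction of $\mathcal N$. Its fixed point $U_\sigma$ is positive definite and satisfies $\|U_\sigma-\Omega^*\|_*\le C\sigma$. Let $x_\sigma:=x(U_\sigma+\sigma I,0)$. Lemma 2 with $U^+=U=U_\sigma/\sigma$ gives

$$G(x_{\sigma_k})\preceq0,\qquad\langle U_{\sigma_k},G(x_{\sigma_k})\rangle\ge-\eta_k/2.$$

Put $z_k:=\|\Omega^{k-1}-U_{\sigma_k}\|_*/\eta_k$. The distance from $(x^k,\Omega^k)$ to $(x_{\sigma_k},U_{\sigma_k})$ is at most $C(z_k+k^{-2})\eta_k$. So there is $\zeta>0$ such that every large $k$ with $z_k\le\zeta$ is successful.

For large $k\notin K$ we thus have $z_k>\zeta$, and $z_{k+1}\le qz_k+C/k^2$ by (23). Hence $z_{k+1}+\zeta\le q'(z_k+\zeta)$ for a fixed $q'<1$. For large $k\in K$ we have $z_{k+1}\le2z_k+C$, so $z_{k+1}+\zeta\le C'(z_k+\zeta)$ for a fixed $C'$.

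Since $z_k+\zeta\ge\zeta$, the number of unsuccessful iterations before $N_j$ is $O(j)$. Therefore $N_j=O(j)$, and $\eta_k\to0$ R-linearly. Finally, (23) gives $\|\Omega^k-\Omega^*\|_*\le q\|\Omega^{k-1}-\Omega^*\|_*+C\eta_k$. The multipliers converge R-linearly, and so does $x^k$, because $x(\cdot,\cdot)$ is locally Lipschitz. □

## 6 AKKT limits for nonconvex problems

Without convexity, inequalities (10)–(12) are not available. For the hyperbolic barrier we can still identify the limit of a convergent run. The multiplier update produces the alignment of eigenvectors required in Definition 1b), even if the multipliers are unbounded.

**Theorem 5** *Apply Algorithm 1 with the hyperbolic barrier to (NLSDP), not necessarily convex, and suppose that $x^k\to\bar x$. If $\bar x$ is feasible, then it is an AKKT point. Otherwise $\bar x$ is stationary for $\lambda_{\max}(G(\cdot))$: there is $Z\succeq0$ of trace one, with range in the top eigenspace of $G(\bar x)$, such that $DG(\bar x)^*Z=0$.*

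*Proof* Let $A_k:=I-\rho G(x^k)\succ0$ and $A:=\lim A_k$. The update reads $A_k\Omega^kA_k=\Omega^{k-1}+\sigma_kI$. Put $\gamma:=\max\{0,\lambda_{\max}(G(\bar x))\}$ and $a:=1-\rho\gamma\in[0,1]$. Let $E$ be spanned by the eigenvectors of $G(\bar x)$ with eigenvalues below $\gamma$, so that $A=aI$ on $E^\perp$. Choose $b>a$ smaller than every eigenvalue of $A$ on $E$, with $b<1$ if $a<1$.

For a large $k_0$, define $E_{k_0}:=E$ and $E_k:=A_kE_{k-1}$. Suppose that the $E^\perp$-component of a vector has at most $\theta\le1$ times the length of its $E$-component. For $k>k_0$, its image under $A_k$ has the same property with $\theta$ replaced by $(a\theta+2\|A_k-A\|)/b\le1$. Since $a<b$, it follows that $E_k\to E$. For large $k$ we then have $\|A_ku\|\ge b\|u\|$ on $E_{k-1}$. Thus $s_k:=\max\{u^T\Omega^ku:u\in E_k,\ \|u\|\le1\}$ satisfies

$$s_k\le b^{-2}(s_{k-1}+\sigma_k).\tag{24}$$

(i) Suppose that $\bar x$ is feasible, so that $b>1$. If $K$ were finite, then $\eta_k$ would eventually equal some $\eta>0$, with $G(x^k)\preceq\eta I$ and $c_k<-\eta$. By (9), $t_k\to-\infty$, which is impossible. Hence $\sigma_k\to0$, and $s_k\to0$ by (24).

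Let $\hat\Omega^k$ be obtained from $\Omega^k$ by setting to zero all eigenvalues not exceeding $\sqrt{s_k}$. Then $\nabla_xL(x^k,\hat\Omega^k)\to0$. A unit vector of $E_k$ has a component of squared norm at most $\sqrt{s_k}$ in the range of $\hat\Omega^k$. So the kernels of the $\hat\Omega^k$ contain subspaces converging to $E$.

Choose orthonormal bases of these subspaces that converge to eigenvectors of $G(\bar x)$, and complete them to orthonormal eigenbases of $\hat\Omega^k$. Along a subsequence, the added vectors converge to a basis of $E^\perp=\ker G(\bar x)$. This is AKKT.

(ii) Suppose that $\bar x$ is infeasible, so that $a<b<1$. By (24), $s_k=O(b^{-2k})$. Choose $0\ne w_{k_0}\in E^\perp$ with $w_{k_0}w_{k_0}^T\preceq\Omega^{k_0}$, and let $w_k:=A_k^{-1}w_{k-1}$. By induction, $w_k\in E_k^\perp$ and $w_kw_k^T\preceq\Omega^k$.

Since $E_k^\perp\to E^\perp$, we have $\|w_{k-1}\|\le(a+o(1))\|w_k\|$. Hence $b^{2k}\operatorname{tr}\Omega^k\to\infty$. Any limit point $Z$ of $\Omega^k/\operatorname{tr}\Omega^k$ therefore vanishes on $E$, and Step 1 gives $DG(\bar x)^*Z=0$. □

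## 7 Conclusions

On convex problems with a solution and bounded iterates, shifting the multiplier gives the hyperbolic and logarithmic modified barrier methods global convergence and polynomial bounds in $1/\eta$. This holds for any constant penalty parameter and needs no constraint qualification. With the hyperbolic barrier, neither the iteration nor the stopping test computes eigenvalues. The same algorithm converges linearly under the classical regularity conditions.

Our bounds count subproblems, not the work needed to solve them. For nonconvex problems we have assumed convergence of the primal sequence, so Theorem 5 does not replace the results of [2] on arbitrary limit points. We have not carried out numerical experiments.
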